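# Optimal convergence factors of triangular sweeps for random sparse singular systems

Claude

*Autonomous unpublished manuscript*

**Summary**

We determine how fast forward and backward sweeps can solve a class of singular semidefinite systems. The matrices are random sparse Gram matrices whose ratio of order to rank tends to $\gamma>1$, where first the order and then the degree become large. A method may use any fixed ordering and any diagonal matrices, subject to a growth bound independent of the order. Its cost is the number of sweeps. For consistent systems, the optimal convergence factor per pair of sweeps is $1/\cosh\phi$, where $\phi\coth\phi=\gamma$. For a Euclidean least squares solution or the Euclidean minimum-norm solution, it is $\cos\theta$, where $\theta\cot\theta=1/\gamma$. We prove the lower bounds and construct methods that attain them. On these matrices, MINRES with Eisenstat SSOR right preconditioning, in the natural ordering with $\omega=1$, is not optimal, but asymptotically at most one sixth of its sweeps can be saved.

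**KEYWORDS**

Eisenstat's trick, lower bounds, MINRES method, random sparse matrices, SSOR preconditioner, symmetric singular systems

## 1 | INTRODUCTION

Let $A\in\mathbb R^{n\times n}$ be symmetric, positive semidefinite and singular, with range $R(A)$. Our subject is the consistent system
$$Ax=b,\qquad b\in R(A),\tag{1}$$
and, for arbitrary $b$, the least squares problem
$$\min_{x\in\mathbb R^n}\|b-Ax\|.\tag{2}$$
Unmarked norms are Euclidean. Arithmetic is exact, and the initial approximation is zero.

Sugihara, Hayami and Zheng [1] showed that MINRES [2] with a symmetric positive definite (SPD) right preconditioner $M$ finds a minimizer of $\|b-Ax\|_{M^{-1}}$. For (1), it finds the solution of minimum $M$-norm. They proposed SSOR with Eisenstat's trick [3] (E-SSOR), so that an iteration needs one forward and one backward sweep. They also tried more inner iterations, incomplete Cholesky preconditioning and restarts, and they reported an inconsistent example in which $\|A(b-Ax)\|$ stalls. This raises two questions. How much can be gained by a better use of the same sweeps? What does it cost to replace the weighted norms by Euclidean ones?

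It is known that preconditioning changes the least squares solution [4–6]. The available complexity lower bounds [7, 8] concern methods that access $A$ through products, so they do not cover triangular solves. Other works bound the convergence of particular relaxation methods and study the effect of the ordering [9–11]. Free probability has been applied to Kaczmarz sweeps on Gaussian matrices [12]. These works do not optimize over all ways of combining sweeps.

In this paper, we answer both questions for a model of random sparse matrices, with matching lower and upper bounds. The key is to count the monotone runs along paths in the graph of the matrix. Our optimal methods use nonbacktracking messages, as in Gaussian belief propagation [13]. The idea of measuring how far a serial schedule carries information along paths comes from the analysis of decoders [14].

### 1.1 | The matrices

Fix $\gamma>1$. For a large integer $c$, put $d=2\lceil\gamma c/2\rceil$. Let $P_{ij}$ $(1\le i\le c,\ 1\le j\le d)$ be independent uniform $m\times m$ permutation matrices, and define
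$$H=[P_{ij}]\in\mathbb R^{cm\times dm},\qquad B=H/\sqrt c,\qquad A=B^{\mathrm T}B.\tag{3}$$
Then $n=dm$, the diagonal of $A$ is the identity, and each row has at most $cd$ nonzeros. Since $\operatorname{rank}A\le cm$, the null space has dimension proportional to $n$.

Throughout, $\varepsilon>0$ is arbitrary and small, and **$c$ is sufficiently large in terms of $\gamma$ and $\varepsilon$**. The letter $K\ge1$ denotes constants that depend only on $\gamma,\varepsilon,c$. "With high probability" (w.h.p.) means with probability tending to one as $m\to\infty$, all other parameters being fixed.

### 1.2 | The convergence factors

Define $\phi>0$, $\theta\in(0,\pi/2)$ and three factors by
$$\phi\coth\phi=\gamma,\quad \rho=\frac1{\cosh\phi},\qquad\quad \theta\cot\theta=\frac1\gamma,\quad \sigma=\cos\theta,\tag{4}$$
$$\rho_{\mathrm S}=\frac{1-\sqrt{1-\gamma e^{1-\gamma}}}{1+\sqrt{1-\gamma e^{1-\gamma}}}.\tag{5}$$
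For the matrices (3) and the methods of bounded growth defined in Section 2, we prove the following. All factors are per pair of sweeps.

- The optimal factor for (1) is $\rho$. For (2), and for the minimum-norm solution of (1), it is $\sigma$ (Theorems 1 and 2).
- Right preconditioned MINRES attains $\rho$ with a suitable SPD preconditioner, also for inconsistent systems in the weighted sense (Corollary 1).
- E-SSOR with the natural ordering and $\omega=1$ gives exactly $\rho_{\mathrm S}$, and $\rho<\rho_{\mathrm S}\le\rho^{5/6}$ (Theorem 3 and Proposition 2).

**TABLE 1** Convergence factors, rounded. The factor $\gamma^{-1/2}$ is the Chebyshev bound without preconditioning, disregarding one outlying eigenvalue.

| $\gamma$ | $\gamma^{-1/2}$ | E-SSOR, $\rho_{\mathrm S}$ | Optimal for (1), $\rho$ | Optimal for (2), $\sigma$ |
|---|---|---|---|---|
| 1.1 | 0.953 | 0.872 | 0.864 | 0.869 |
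| 1.5 | 0.816 | 0.538 | 0.513 | 0.567 |
| 2 | 0.707 | 0.321 | 0.288 | 0.394 |
| 5 | 0.447 | 0.024 | 0.013 | 0.138 |

As $\gamma\to1$, both $\log\rho$ and $\log\sigma$ are asymptotic to $3\log\gamma^{-1/2}$, whereas $\log\rho_{\mathrm S}\sim2\sqrt2\log\gamma^{-1/2}$. In this regime, the Euclidean problem can be solved at a better rate than E-SSOR achieves for the weighted one. As $\gamma\to\infty$, we have $\rho\sim2e^{-\gamma}$ and $\sigma\sim2/(\pi\gamma)$. The Euclidean norm then multiplies the number of sweeps by about $\gamma/\log\gamma$.

## 2 | SWEEP METHODS

Given an ordering $\prec$ of the unknowns, write $A=L+I+L^{\mathrm T}$, where $L$ holds the entries $A_{uv}$ with $v\prec u$. For diagonal $\Gamma$, solving $(I+\Gamma L)\xi=f$ by substitution uses each nonzero of $L$ once. It yields $L\xi$, and hence $\xi=f-\Gamma L\xi$. We call this a sweep.

**Definition 1.** A *method with $s$ sweeps* computes
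$$f_0=b,\qquad f_j=L_j(I+\Gamma_jL_j)^{-1}\sum_{i<j}D_{ji}f_i\quad(1\le j\le s),\qquad x=\sum_{i\le s}D_{s+1,i}f_i,\tag{6}$$
where $L_j\in\{L,L^{\mathrm T}\}$ and all $\Gamma_j,D_{ji}$ are diagonal. These choices may depend in any way on $A$ and $b$. If they do not depend on $b$, the method is *linear*, and we write $x=Xb$. The *growth* is the largest norm among the matrices $\Gamma_j$, $D_{ji}$ and $(I+\Gamma_jL_j)^{-1}$.

Some growth bound is needed, because an unrestricted diagonal matrix can turn any vector without zero entries into the solution.

A product with $A$ takes two sweeps with $\Gamma_j=0$. Up to a scalar, the SSOR preconditioner is $M_\omega=FF^{\mathrm T}$, where $F=I+\omega L$ and $0<\omega<2$. With $S=LF^{-1}$, Eisenstat's trick reads
$$F^{-1}AF^{-\mathrm T}f=g+S(\xi-\omega g),\qquad \xi=f-\omega S^{\mathrm T}f,\quad g=\xi+S^{\mathrm T}f.$$
Hence $q(M_\omega^{-1}A)M_\omega^{-1}b$ is the output of $2k$ sweeps whenever $\deg q<k$. This includes the $k$th MINRES iterate. The symmetric part of $F$ is at least $(1-\omega/2)I$, so $\|F^{-1}\|\le2/(2-\omega)$. The growth is bounded in terms of this number, $k$, and the coefficients of $q$. Modified diagonals, variable relaxation parameters, inner iterations and restarts also have the form (6).

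SSOR never solves (2) for all right-hand sides.

**Proposition 1.** *Let $A$ be any singular symmetric matrix with unit diagonal. For every ordering and every $\omega\in(0,2)$, there is a $b$ for which the minimizers of $\|b-Ax\|_{M_\omega^{-1}}$ do not solve (2).*

*Proof.* Let $\mathcal N$ be the null space of $A$. As $b$ varies, the weighted residuals fill $M_\omega\mathcal N$, while the residuals of (2) lie in $\mathcal N$. Suppose that $M_\omega\mathcal N\subset\mathcal N$. Since $M_\omega=(1-\omega)I+\omega A+\omega^2LL^{\mathrm T}$, the space $\mathcal N$ is invariant under $LL^{\mathrm T}$. On $\mathcal N$, this symmetric matrix coincides with the nilpotent matrix $-L(I+L)$, so it vanishes there. Every $x\in\mathcal N$ then satisfies $L^{\mathrm T}x=0$ and $(I+L)x=0$. Thus $\mathcal N=\{0\}$, a contradiction. □

We therefore distinguish three errors, with $b\in R(A)$ in the first and third:
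$$E_1=\frac{\|b-Ax\|}{\|b\|},\qquad E_2=\frac{\|A(b-Ax)\|}{\|b\|},\qquad E_3=\frac{\|x-A^+b\|}{\|b\|}.\tag{7}$$

## 3 | LOWER BOUNDS FOR SWEEP METHODS

### 3.1 | The graph and its covering tree

Let $\mathcal G$ be the bipartite graph of $H$. Its vertices are *rows*, of degree $d$, and *columns*, of degree $c$. The *color* of a column is its block index. Each row has one neighbor of each color. The natural ordering sorts the columns by color.

Let $\mathcal T$ be the colored covering tree. We use $H,B,A$ also for the corresponding operators on $\mathcal T$. A vertex of $\mathcal G$ is *$h$-regular* if its ball of radius $h$ is a tree. We need three known facts.

**(F1)** For fixed $h$, the fraction of vertices that are not $h$-regular tends to zero in probability [15, proof of Corollary 8].

**(F2)** Let $Z$ be a block matrix whose blocks are fixed polynomials in the $P_{ij},P_{ij}^{\mathrm T}$. Let $Z_\infty$ be obtained by substituting free group generators in the regular representation. The norm of $Z$ on vectors with zero mean in every block converges in probability to $\|Z_\infty\|$. For symmetric $Z$, the spectrum on these vectors converges in Hausdorff distance. This is the strong convergence theorem of Bordenave and Collins [15, Theorems 2 and 3]. In our applications, $Z_\infty$ is a direct sum of copies of the corresponding operator on $\mathcal T$.

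**(F3)** If these polynomials have degree at most $h$ and there are at most $d\times d$ blocks, then $\|Z_\infty\|\le\sqrt d\,(h+1)^{3/2}\max_o\|Z_\infty e_o\|$. This follows by the Cauchy–Schwarz inequality from Haagerup's bound $(\ell+1)\|f\|_2$ for convolution by a function $f$ supported on words of length $\ell$ [16].

Orient $\mathcal T$ toward an end. Then $H^{\mathrm T}$ is the sum of $\sqrt{d-1}$ times an isometry and an operator of norm $\sqrt{c-1}$. Therefore, on $\mathcal T$,
$$\lambda_-I\le BB^{\mathrm T}\le\lambda_+I\le dI,\qquad\lambda_\pm=(\sqrt{d-1}\pm\sqrt{c-1})^2/c.\tag{8}$$
On blockwise constant vectors, the finite matrix $H$ has rank one and norm $\sqrt{cd}$. By (F2), w.h.p.
$$\operatorname{rank}A=cm-c+1,\qquad\operatorname{spec}A\subset\{0\}\cup[\lambda_-/2,d],\qquad s_2(H)\le2\sqrt d,\tag{9}$$
where $s_2$ is the second singular value. Put $z=(d-1)/(c-1)>1$, and let $\Pi$ be the orthogonal projector onto $R(A)$.

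Now root $\mathcal T$ at a vertex $o$. For a column $u$, let $u_0,\dots,u_\ell=u$ be the columns on the geodesic from $o$. Write $\ell(u)=\ell$. Let $\nu(u)$ be the number of *runs*, that is, maximal monotone stretches, of this sequence in the ordering inherited from $\mathcal G$. Set $\nu(u)=0$ if $\ell=0$.

If the root is a column $v$, define
$$\zeta(u)=(1-c/d)(1-d)^{-\ell(u)},\qquad y_*(a)=d^{-1}(1-d)^{-\ell(u)}\quad\text{for each child row $a$ of $u$}.\tag{10}$$
Both vectors are square summable because $z>1$. Substitution gives $H\zeta=0$ and $H^{\mathrm T}y_*=e_v-\zeta$. Hence $\Pi e_v=e_v-\zeta=H^{\mathrm T}y_*$ on $\mathcal T$.

### 3.2 | Counting runs for all orderings

A *path of length $\ell$* in $\mathcal G$ is a walk $a_0,u_0,\dots,a_\ell,u_\ell$ through rows $a_i$ and columns $u_i$, with $a_{i+1}\ne a_i$ and $u_{i+1}\ne u_i$. Let $\pi_\ell(j)$ be the fraction of these paths whose columns form exactly $j$ runs. Put $g_j(t)=\sum_{\ell\ge0}\pi_\ell(j)t^\ell$.

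**Lemma 1.** *Assume (9). For every ordering and every $j\ge0$,*
$$g_j(z)\le2\rho^{-j}e^{\varepsilon j},\qquad g_j(1/z)\le2\sigma^je^{\varepsilon j}.$$
*For even $j$, we also have $g_j(z)\ge K^{-1}\rho^{-j}e^{-\varepsilon j}$ and $g_j(1/z)\ge K^{-1}\sigma^je^{-\varepsilon j}$.*

*Proof.* Consider functions on the edges of $\mathcal G$. Let $J_{\rm c}$, $J_{\rm r}$ and $J$ average over edges with the same column, edges with the same row, and all edges. The transition matrix from $(a_i,u_i)$ to $(a_{i+1},u_{i+1})$ is
$$W=\frac{dJ_{\rm r}-I}{d-1}\cdot\frac{cJ_{\rm c}-I}{c-1}.$$
Since $\|J_{\rm r}J_{\rm c}-J\|=s_2(H)/\sqrt{cd}$, we have $\mu:=\|W-J\|=O(c^{-1/2})$.

Sort the edges by their columns. Identify functions on them with step functions in $L^2(0,1)$, and extend matrices by zero on the orthogonal complement. Write $W=W_++W_-$, separating ascending from descending transitions. We compare $W_+$ with the Volterra operator $(Vf)(x)=\int_0^xf$.

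Cut the edges into $p=\lceil c^{1/4}\rceil$ consecutive groups of nearly equal size, with projections $\Theta_i$. The matrix $W_+-\sum_i\Theta_iW\Theta_{<i}$ is nonnegative and entrywise at most $\sum_i\Theta_iW\Theta_i$. Its norm is therefore at most $\mu+2/p$. Similarly, $\|V-\sum_i\Theta_iJ\Theta_{<i}\|\le2/p$. Thus
$$\|W_+-V\|\le(p+1)\mu+4/p=O(c^{-1/4}),$$
uniformly in the ordering. The same bound holds for $W_--V^*$.

Let $t$ be $z$ or $1/z$, and let $t_0$ be its limit $\gamma$ or $1/\gamma$ as $c\to\infty$. Since $W_\pm$ are nilpotent, $T_\pm:=\sum_{\ell\ge1}(tW_\pm)^\ell=(I-tW_\pm)^{-1}-I$. Splitting a path into runs gives, for $j\ge1$,
$$g_j(t)=\langle1,\cdots T_-T_+1\rangle+\langle1,\cdots T_+T_-1\rangle,$$
with $j$ alternating factors in each term. As $c\to\infty$, the operators $T_+$ and $T_-$ converge in norm to $T=(I-t_0V)^{-1}-I$ and $T^*$.

The kernel of $T$ is $t_0e^{t_0(x-y)}1_{y<x}$. So $T^*T$ is compact with a positive kernel, and its largest eigenvalue is simple with a positive eigenfunction. The equation $f=Tg$ means $f'=t_0(f+g)$ and $f(0)=0$. By (4),
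$$T\sinh(\phi(1-x))=\cosh\phi\,\sinh(\phi x)\qquad(t_0=\gamma),$$
$$T\sin(\theta(1-x))=\cos\theta\,\sin(\theta x)\qquad(t_0=1/\gamma).$$
Reflection of $(0,1)$ exchanges $T$ and $T^*$. These formulas therefore exhibit positive eigenfunctions of $T^*T$, so $\|T\|=1/\rho$ and $\|T\|=\sigma$, respectively. The upper bounds follow.

Perturbation of the simple isolated eigenvalue gives $\langle1,(T_-T_+)^k1\rangle=\alpha\lambda^k+O(r^k)$, uniformly in the ordering. Here $\lambda$ is close to $\|T\|^2$, the coefficient $\alpha$ is bounded below by a positive constant, and $r<\|T\|^2$ is fixed. This proves the lower bounds for $k$ beyond a fixed $k_0$. For $k\le k_0$, they follow by continuity from $\langle1,(T^*T)^k1\rangle>0$. □

### 3.3 | The reach of a sweep

Exact zero patterns are not enough for a lower bound, since long monotone paths can bypass a local descent. The next lemma shows that such paths contribute little when the growth is bounded.

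**Lemma 2.** *Given $s$, $C$ and $\delta>0$, the following holds for all sufficiently large $h$, independently of $m$ and the ordering. Let $o$ be $h$-regular. Put $b=B^{\mathrm T}e_o$ if $o$ is a row, and $b=e_o$ if it is a column. Every output of $s$ sweeps with growth at most $C$ is within $\delta$ of a vector $\tilde x$ supported on columns $u$ with $\operatorname{dist}(o,u)\le h-4$ and $\nu(u)\le s$.*

*Proof.* Consider a forward sweep, with $F=I+\Gamma L$. Backward sweeps are symmetric. We have $\|L\|\le d$. We prove three points.

(Point 1) *If $\|F\|,\|F^{-1}\|\le C'$, then $F^{-1}e_v$ has exponentially small norm far from $v$ in the graph of $F$, at a rate depending only on $C'$.*

This standard fact [17] follows from the series $F^{-1}=C'^{-2}\sum_{i\ge0}(I-C'^{-2}F^{\mathrm T}F)^iF^{\mathrm T}$.

(Point 2) *Let $u,v$ be within a fixed distance of $o$. If the geodesic from $v$ to $u$ is not ascending, then $(F^{-1})_{uv}\to0$ uniformly as $h\to\infty$.*

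Suppose that the geodesic descends from $u'$ to $u''$ through a row $a$. Split the neighbors of $a$ into $I_1=\{\,\cdot\preceq u''\}$ and the rest, $I_2$, which contains $u'$. Let $N$ be the part of $F$ in positions $I_2\times I_1$, and let $F_0=F-N$. Triangularity gives $NF^{-1}N=0$, so
$$F_0^{-1}=F^{-1}+F^{-1}NF^{-1}.$$
Thus $F_0$ and $F_0^{-1}$ are bounded in terms of $C$ and $d$.

The matrix $F_0$ has no entries between $I_1$ and $I_2$. Any walk in its graph from $v$ to $u$, or from $v$ to $I_1$, must therefore leave the tree around $o$. By Point 1, $(F_0^{-1})_{uv}\to0$ and $NF_0^{-1}e_v\to0$. Point 2 follows from $F^{-1}=F_0^{-1}-F^{-1}NF_0^{-1}$.

(Point 3) *If the geodesic from $v$ to $u$ is monotone, then $\nu(u)\le\nu(v)+1$.*

The geodesic from $o$ to $u$ is a subsequence of the walk from $o$ to $v$ and then to $u$. Deleting terms of a sequence cannot increase its number of runs.

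By Points 1 and 2, $F^{-1}e_v$ is arbitrarily close to a vector supported on the ends of ascending geodesics from $v$ of bounded length. The same holds for $LF^{-1}e_v$, because $L$ either extends such a geodesic or replaces its last column by a later one.

Now apply induction on $j$ in (6). Each $f_j$ is approximated, to any prescribed accuracy, by a vector supported within a bounded distance of $o$ and on $\nu\le j$. The step uses Point 3, the bounds on all operators, and the bounded number of columns in the previous supports. □

### 3.4 | The lower bounds

**Theorem 1.** *Fix $k\ge1$ and $C$. W.h.p., the matrix (3) has the following property. For every ordering and each error in (7), there is a right-hand side on which every method with $2k$ sweeps and growth at most $C$ satisfies the corresponding inequality*
$$E_1\ge K^{-1}\rho^ke^{-\varepsilon k},\qquad E_2\ge K^{-1}\sigma^ke^{-\varepsilon k},\qquad E_3\ge K^{-1}\sigma^ke^{-\varepsilon k}.$$

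*Proof.* First we treat $E_1$. For a row $a$, let $G(a)=1+\sum(c-1)^{-2\ell-1}$. The sum is over the paths from $a$ with at most $2k$ runs, and $\ell$ is the length of the path. There are $d((c-1)(d-1))^\ell$ paths of length $\ell$ from $a$. By Lemma 1, the mean of $G(a)$ is
$$1+\frac d{c-1}\sum_{j\le2k}g_j(z)\le\eta^{-2},\qquad\eta:=K^{-1}\rho^ke^{-\varepsilon k}.$$

Let $a$ be $h$-regular, put $b=B^{\mathrm T}e_a$, and take $\tilde x$ from Lemma 2. Define $y(a)=1$. For each column $u$ allowed in that lemma, set $y=(1-c)^{-\ell(u)-1}$ on its $c-1$ child rows. Set $y=0$ elsewhere. Ancestors of allowed columns are allowed, so $(H^{\mathrm T}y)(u)=0$ for every allowed $u$. Hence $\langle y,e_a-B\tilde x\rangle=1$. Since $\|y\|^2\le G(a)$,
$$\|e_a-B\tilde x\|\ge G(a)^{-1/2}.\tag{11}$$
These vectors are supported inside a tree, so (8) gives $\|b-A\tilde x\|\ge(\lambda_-/G(a))^{1/2}$. By (F1), w.h.p. at least half of the rows are $h$-regular. For each ordering, one of them has $G(a)\le2\eta^{-2}$. Since $\|b\|^2=d/c$, a sufficiently small $\delta$ gives the bound for $E_1$.

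For later use, square (11), average over the rows, and apply Jensen's inequality. For linear methods with $2k$ sweeps and bounded growth, this gives
$$\frac1{cm}\|I-BXB^{\mathrm T}\|_F^2\ge\eta^2-o(1)\qquad(m\to\infty).\tag{12}$$

Next we treat $E_2$ and $E_3$. For a column $v$, let $\tau(v)\le1$ be the norm of the restriction of $\zeta$ to $\{\nu=2k+4\}$ in the tree rooted at $v$. The mean of $\tau(v)^2$ is
$$(1-c/d)^2\frac c{c-1}\,g_{2k+4}(1/z).$$
By Lemma 1 and (F1), w.h.p. every ordering admits an $h$-regular $v$ with $\tau(v)\ge K^{-1}\sigma^ke^{-\varepsilon k}$.

By (8) and (9), one fixed polynomial in $A$ approximates $\Pi$ within $\delta$ on both $\mathcal G$ and $\mathcal T$. For large $h$, it has the same action on $e_v$ in both graphs. By Lemma 2 and (10), every output $x'$ of $2k+2$ sweeps applied to $e_v$, with growth at most $\max(C,1)$, satisfies
$$\|x'-\Pi e_v\|\ge\tau(v)-3\delta.$$
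For $E_2$, take $b=e_v$ and $x'=Ax$, and use $\|A(b-Ax)\|\ge\frac12\lambda_-\|\Pi b-Ax\|$. For $E_3$, take $b=Ae_v$ and $x'=x$, and use $A^+b=\Pi e_v$. A sufficiently small $\delta$ completes the proof. □

## 4 | OPTIMAL SWEEP METHODS

### 4.1 | Constructing the methods

Use the natural ordering. Let $H_i$ be the $i$th block column of $H$, so that $H_i^{\mathrm T}H_i=cI$. Sweep $j$ is forward for odd $j$ and backward for even $j$. Write $i\prec_ji'$ if it visits color $i$ before color $i'$.

For $\beta>0$, set $\Phi(j,i)=0$ when $j>s$, and otherwise
$$\Phi(j,i)=1+\beta\sum_{i\prec_ji'}\Phi(j,i')+\beta\sum_{i'\prec_ji}\Phi(j+1,i').\tag{13}$$
The sums are over $i'$, and the recursion is acyclic. We first state the method with auxiliary vectors $p_i^j,q_i^j\in\mathbb R^{cm}$.

**Algorithm 1** Nonbacktracking sweeps (essence)

1. In case (i), let $b=H^{\mathrm T}y$ and $\hat b=0$. In case (ii), let $y=0$ and $\hat b=b$. Set $q_i^0=0$.
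2. For $j=1,\dots,s$, and for the colors $i$ in the order $\prec_j$, compute
$$p_i^j=\delta_{j1}y+\sum_{i'\prec_ji}(q_{i'}^j+q_{i'}^{j-1}),\qquad w_i^j=\delta_{j1}\hat b_i+H_i^{\mathrm T}p_i^j,\qquad q_i^j=\beta(p_i^j-H_iw_i^j).$$
3. Return $w\in\mathbb R^n$ with blocks $w_i=\sum_{j\le s}\Phi(j,i)w_i^j$.

Neither $H$ nor $y$ is needed to compute $w$.

**Lemma 3.** *In either case, $w$ is the output of a linear method with $s$ sweeps applied to $b$. It has $\Gamma_j=\omega I$ with $\omega=c\beta/(1+\beta)$. Its diagonal matrices are constant on each color and depend only on the case and on $c,d,\beta,s$.*

*Proof.* We construct $\xi^j\in\mathbb R^n$ by induction. Put $f_j=L_j\xi^j$ and $S_i^j=\sum_{i'\prec_ji}H_{i'}\xi_{i'}^j$, so that $H_i^{\mathrm T}S_i^j=c(f_j)_i$. Let
$$\mathcal U_i^j=\operatorname{span}\{b_i,(f_1)_i,\dots,(f_j)_i\},\qquad\mathcal V_i^j=\operatorname{span}\{y,S_i^1,\dots,S_i^j\}+H_i\mathcal U_i^j.$$
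All coefficients used in these spans will be independent of $b$, $m$ and the permutations. Note that $H_i^{\mathrm T}\mathcal V_i^j\subset\mathcal U_i^j$. The induction claim is that $\xi_i^j,w_i^j\in\mathcal U_i^j$ and $q_i^j\in\mathcal V_i^j$.

For the step to $j$, number the colors in the order of sweep $j$. Then $p_{i+1}^j=(1+\beta)p_i^j-\beta H_iw_i^j+q_i^{j-1}$, and so
$$(1+\beta)^{-i}p_i^j=\frac{\delta_{j1}y}{1+\beta}+\sum_{i'<i}(1+\beta)^{-i'-1}\bigl(q_{i'}^{j-1}-\beta H_{i'}w_{i'}^j\bigr).$$
Expand each $q_{i'}^{j-1}$ in $\mathcal V_{i'}^{j-1}$. This produces sums $\sum_{i'<i}\alpha_{i'}S_{i'}^l$ with $l<j$. With $\bar\alpha_i=\sum_{i'<i}\alpha_{i'}$, such a sum equals
$$\bar\alpha_iS_i^l-\sum_{i'<i}\bar\alpha_{i'+1}H_{i'}\xi_{i'}^l\qquad\text{or}\qquad\bar\alpha_i(S_i^l+H_i\xi_i^l)+\sum_{i'<i}\bar\alpha_{i'}H_{i'}\xi_{i'}^l,$$
according as sweeps $l$ and $j$ have equal or opposite directions.

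In the remaining sums over $i'<i$, the coefficients of $H_{i'}$ do not depend on $i$. Collecting them defines $\xi^j$ with
$$(1+\beta)^{-i}p_i^j\in S_i^j+\mathcal V_i^{j-1},\qquad\xi_i^j\in-\beta(1+\beta)^{-i-1}w_i^j+\mathcal U_i^{j-1}.$$
The first relation gives $w_i^j\in c(1+\beta)^i(f_j)_i+\mathcal U_i^{j-1}$. The second then gives $\xi_i^j+\omega(L_j\xi^j)_i\in\mathcal U_i^{j-1}$. This is one sweep of the form (6), and the induction claim follows. □

We use $\beta=1/(c-1)$ in case (i) and $\beta=1/(d-1)$ in case (ii). The relaxation parameters are then $\omega=1$ and $\omega=c/d$. In both cases $\|(I+\omega L_j)^{-1}\|\le2$, so the growth is bounded independently of $m$.

### 4.2 | Convergence analysis

**Theorem 2.** *Fix $k\ge1$. For each error in (7), there is a linear method with $2k$ sweeps in the natural ordering, with growth bounded independently of $m$, that w.h.p. satisfies the corresponding inequality for all admissible $b$:*
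$$E_1\le K\rho^ke^{\varepsilon k},\qquad E_2\le K\sigma^ke^{\varepsilon k},\qquad E_3\le K\sigma^ke^{\varepsilon k}.$$

*Proof.* We may assume $k\ge2$. Put $s=2k-2$. In the natural ordering, $g_j$ depends only on color sequences, so the bounds of Lemma 1 are deterministic.

First, run Algorithm 1 on $\mathcal T$, with $y=e_a$ in case (i) or $b=e_v$ in case (ii). Root the tree at $a$ or $v$. Give *stage* 1 to the columns with $\ell=0$. If a column has stage $j$ and color $i$, a next column of color $i'$ has stage $j$ when $i\prec_ji'$, and stage $j+1$ otherwise. The stage of $u$ is $\nu(u)$ or $\nu(u)+1$.

Apart from the source $\hat b$, we have $q_i^j=-\beta(H_iH_i^{\mathrm T}-I)p_i^j$. This moves a value across a column to its other rows. The sum defining $p_i^j$ omits color $i$, so values only move away from the root. By induction on $\ell(u)$, the entry $w^j(u)$ is $(-\beta)^{\ell(u)}$ if $u$ has stage $j$, and zero otherwise. For each child row $a'$ of $u$, (13) therefore gives
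$$(Hw)(a')=\begin{cases}(-\beta)^{\ell(u)}&\text{if $u$ has stage at most }s,\\0&\text{otherwise.}\end{cases}\tag{14}$$

In case (i), put $G=1+\beta\sum_i\Phi(1,i)$ and $x=c\beta w/G$. Each color sequence with $\ell$ steps represents $(c-1)^\ell$ columns. Expanding (13) gives
$$G=1+\sum_{\operatorname{stage}(u)\le s}(c-1)^{-2\ell(u)-1}\ge g_{s-2}(z).$$
The vector $(I-BXB^{\mathrm T})e_a=e_a-Hx/c$ equals $1/G$ at the root. By (14), it equals $(-\beta)^{\ell(u)+1}/G$ on the children of columns of stage at most $s$, and vanishes elsewhere. Its squared norm is therefore $1/G\le K\rho^se^{\varepsilon s}$.

In case (ii), put $x=cw/d$. By (10) and (14), $Hw/d$ is the restriction of $y_*$ to the children of columns of stage at most $s$. All other columns have $\nu\ge s$. Conditioning on the color of $v$ costs at most a factor $d$. Hence
$$\|A(I-AX)e_v\|^2=\|AH^{\mathrm T}(y_*-Hw/d)\|^2\le K\sum_{j\ge s}g_j(1/z)\le K\sigma^se^{\varepsilon s}.$$

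Next, we pass to the finite matrix. Since $L$ is strictly block triangular, $I-BXB^{\mathrm T}$ and $A(I-AX)$ are fixed block polynomials of degree $O(sd)$. By (F3) and (F2), the bounds on their columns give, w.h.p., bounds on their norms on blockwise zero-mean vectors. The loss is a factor $Ks^{3/2}$, which is absorbed by starting with a smaller $\varepsilon$. For $E_1$, we also use $(I-AX)B^{\mathrm T}=B^{\mathrm T}(I-BXB^{\mathrm T})$ and (9).

The last two sweeps replace $x$ by $x+(b-Ax)/d$. This multiplies the residual by $I-A/d$, whose norm is at most one. All operators involved preserve blockwise constant vectors, and $A(I-A/d)$ vanishes on them. This proves the bounds for $E_1$ and $E_2$.

Finally, let $X$ be the completed method for $E_2$. Transposing (6) reverses the order and the directions of the sweeps, so $X^{\mathrm T}$ also takes $2k$ sweeps. For $b\in R(A)$,
$$X^{\mathrm T}b-A^+b=-\bigl(A(I-AX)\bigr)^{\mathrm T}(A^+)^2b.$$
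Together with (9), this gives the bound for $E_3$. □

### 4.3 | An optimal right preconditioner

For SPD $M$, let $r_j$ be the residuals of right preconditioned MINRES, and let $r_\infty$ be the weighted least squares residual. The decomposition in [1] and the sharp MINRES bound [18, Section 3.1] give
$$\mathcal E_j(M):=\max_{b\ne r_\infty}\frac{\|r_j-r_\infty\|_{M^{-1}}}{\|b-r_\infty\|_{M^{-1}}}=\min_{\substack{\deg p\le j\\p(0)=1}}\ \max_{0\ne\lambda\in\operatorname{spec}(AM^{-1})}|p(\lambda)|.\tag{15}$$

**Corollary 1.** *There is a $k$, independent of $m$, for which the following holds w.h.p. There is an SPD matrix $M$ such that a product with $AM^{-1}$ takes $2k$ sweeps and $\mathcal E_j(M)\le(\rho e^\varepsilon)^{kj}$ for all $j$.*

*Proof.* Apply Theorem 2 with $\varepsilon/3$. For large $k_0$, it gives a method $X_0$ with $2k_0-2$ sweeps such that $I-AX_0$ has norm at most $q=(\rho e^{\varepsilon/2})^{k_0}<1$ on $R(A)$. Put $X=X_0\sum_{i<N}(I-AX_0)^i$. The powers
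$$(I-AX_0)^i=I-\sum_{l<i}(I-AX_0)^lAX_0$$
are uniformly bounded, so $\|X\|=O(N)$. Define
$$M^{-1}=X+X^{\mathrm T}-X^{\mathrm T}AX+t(I-AX)^{\mathrm T}(I-AX),\qquad t=1+2\|X\|+2d\|X\|^2.$$
For $f\ne0$, write $x=Xf$ and $r=f-Ax$. Since $\|x\|\le\|X\|(\|r\|+\|Ax\|)$,
$$f^{\mathrm T}M^{-1}f=x^{\mathrm T}Ax+2r^{\mathrm T}x+t\|r\|^2\ge\|Ax\|^2/(2d)+\|r\|^2>0.$$
Also $M^{-1}f=x+tr+X^{\mathrm T}(r-tAr)$, so $k=2k_0N+3$ suffices. Finally,
$$I-AM^{-1}=(I-AX^{\mathrm T})(I-tA)(I-AX).$$
Because $\|A-AX^{\mathrm T}A\|=\|A-AXA\|$, this product has norm $O(N^2q^{2N})$ on $R(A)$. Take $N$ large and use $p(\lambda)=(1-\lambda)^j$ in (15). □

## 5 | COMPARISON WITH MINRES WITH E-SSOR RIGHT PRECONDITIONING

### 5.1 | The convergence factor of E-SSOR

For SSOR itself, the growth assumption can be removed. In particular, $\omega$ may tend to 2 as the order increases.

**Theorem 3.** *Fix $k\ge1$. W.h.p., the following hold for the matrix (3).*

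(Point 1) *In the natural ordering, $\rho_{\mathrm S}^ke^{-\varepsilon k}\le\mathcal E_k(M_1)\le2\rho_{\mathrm S}^ke^{\varepsilon k}$.*

(Point 2) *For every ordering and every $\omega\in(0,2)$, $\mathcal E_k(M_\omega)\ge K^{-1}\rho^ke^{-\varepsilon k}$.*

*Proof.* The nonzero eigenvalues of $AM_\omega^{-1}$ are those of $Z_\omega=BM_\omega^{-1}B^{\mathrm T}$.

First, we prove Point 1. Let $Q_i=H_iH_i^{\mathrm T}/c$. Forward substitution gives
$$Y:=I-B(I+L)^{-1}B^{\mathrm T}=(I-Q_d)\cdots(I-Q_1),\qquad Z_1=I-Y^{\mathrm T}Y.$$
Identify the rows of $\mathcal T$ with the free product of $d$ cyclic groups of order $c$. Then $Q_i$ averages over the $i$th factor. Thus the $I-Q_i$ are free projections of trace $\alpha=1-1/c$.

We use the standard $S$-transform calculation [19], as in [12]. Let $\mu$ be the spectral law of $Y^{\mathrm T}Y$ on $\mathcal T$, whose support is its spectrum. Let $w(x)=\int t/(x-t)\,d\mu(t)$. Each projection has $S$-transform $(1+w)/(\alpha+w)$. Multiplicativity and analytic continuation give, for $x\ne0$ outside the support,
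$$x=\frac{(\alpha+w)^d}{w(1+w)^{d-1}},\qquad\frac1x\frac{dx}{dw}=\frac{(d/c-1)w-\alpha}{w(1+w)(\alpha+w)}.\tag{16}$$
The positive critical point is $w_*=(c-1)/(d-c)$, with value
$$x_*=\frac dc\left(\frac{d(c-1)}{c(d-1)}\right)^{d-1}.$$

At a point $x>0$ outside the support, $w$ is real and $w'(x)<0$. By (16), either $w\in(0,w_*)$ or $w\in(-1,-\alpha)$. The second case gives $x<0$ because $d$ is even. Hence $x>x_*$.

Conversely, the inverse branch with values in $(0,w_*)$ is analytic on $(x_*,\infty)$ and equals $w$ for large $x$. The largest point of the support is a singularity of $w$, so it cannot exceed $x_*$. The support is therefore $[0,x_*]$.

On blockwise constant vectors, the only nonzero eigenvalue of $Z_1$ is 1. By (F2), its nonzero spectrum converges to $[1-x_*,1]$. So (15) converges to the Chebyshev value $2\varrho^k/(1+\varrho^{2k})$, where $\varrho=(1-\sqrt{1-x_*})/(1+\sqrt{1-x_*})$. As $c\to\infty$, we have $x_*\to\gamma e^{1-\gamma}$. This proves Point 1.

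Next, we prove Point 2. By (F1), there are $h_m\to\infty$ such that w.h.p. all but a fraction $1/h_m$ of the vertices are $h_m$-regular. Inequality (12) holds along every sequence of graphs with this property and (9). It suffices to exclude such a sequence with orderings and parameters $\omega_m$ for which $\mathcal E_k<\eta/2$.

The nonzero eigenvalues of $Z_\omega$ are at least $\lambda_0=\lambda_-/(2(1+2d)^2)$. We can take the optimal polynomials in the form $p_m(\lambda)=\prod_{i=1}^k(1-t_i\lambda)$ with $t_i\in[0,1/\lambda_0]$. Indeed, projecting $t_i$ onto this interval does not increase $|1-t_i\lambda|$ for $\lambda\ge\lambda_0$. Pass to a subsequence with $p_m\to p$ and $\omega_m\to\omega_*$.

If $\omega_*<2$, the corresponding linear methods have bounded growth and $I-BXB^{\mathrm T}=p_m(Z_{\omega_m})$. Since $Z_{\omega_m}$ has only $c-1$ zero eigenvalues, this contradicts (12).

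Suppose that $\omega_*=2$. With $\tau=1/\omega-1/2$,
$$\omega^{-2}M_\omega=\tau^2I+\tau A+(L+I/2)(L+I/2)^{\mathrm T}.$$
This matrix decreases with $\omega$. Hence the sorted eigenvalues $\lambda_i(\omega)$ of $\omega^2Z_\omega$ increase with $\omega$. Moreover, $\det(I+\omega^2Z_\omega)=\omega^{2n}\det(\omega^{-2}M_\omega+A)$. For $\omega<\omega_m$, we obtain
$$\sum_i\left|\log\frac{1+\lambda_i(\omega_m)}{1+\lambda_i(\omega)}\right|\le2n\log\frac2\omega.\tag{17}$$
Thus the empirical laws of $\lambda_i(\omega_m)$ are tight. Along a further subsequence, they converge to a law $\mu_2$, and those of $\lambda_i(\omega)$ converge to $\mu_\omega$ for every rational $\omega\in(0,2)$. Each $\mu_\omega$ is stochastically below $\mu_2$. By (17), $\mu_\omega\to\mu_2$ as $\omega\to2$.

On the support of $\mu_2$, we have $|p(\lambda/4)|\le\eta/2<1=p(0)$. So $p$ is not constant, and this support is bounded. The supports of all $\mu_\omega$ then lie in one bounded interval, and
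$$\int p(\lambda/\omega^2)^2\,d\mu_\omega\longrightarrow\int p(\lambda/4)^2\,d\mu_2\le\eta^2/4.$$
For each fixed $\omega<2$, however, (12) shows that the left side is at least $\eta^2$. This is a contradiction. □

### 5.2 | The distance from the optimum

**Proposition 2.** *For every $\gamma>1$, we have $\rho<\rho_{\mathrm S}\le\rho^{5/6}$.*

*Proof.* Put $u=\gamma-1$, $h=u-\log(1+u)$ and $a=-\log\rho$. By (5), $2\log\cosh(\frac12\log\rho_{\mathrm S})=h$. We must show that
$$2\log\cosh(5a/12)\le h<2\log\cosh(a/2).$$
The difference $2\log\cosh(a/2)-h$ vanishes at $\phi=0$. Its derivative in $\phi$ is $(1-\phi/\sinh\phi)^2/\phi>0$, which proves the second inequality.

With $t=\tanh\phi$, we have $a=\sum_{j\ge1}t^{2j}/(2j)$ and $u=\sum_{j\ge1}t^{2j}/(2j+1)$. Termwise comparison gives
$$a\le\min\{3u/2,\ 5u/4+1/12,\ u+1-\log2\}.$$
The function $\sqrt h$ is concave in $u$ because $2h\le u^2$. It exceeds $0.213$ at $u=1/3$ and $0.508$ at $u=0.9$. The first two bounds on $a$ therefore give $5a/12\le\sqrt h$ on $[0,1/3]$ and $[1/3,0.9]$. This suffices there, since $2\log\cosh y\le y^2$.

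For $u\ge0.9$, put $y=\frac5{12}(u+0.307)\ge5a/12$. At $u=0.9$, we have $y<\sqrt h$. It remains to show that $h'\ge\frac56\tanh y$. This is immediate for $u\ge5$. For $u<5$, it is equivalent to
$$\log\frac{5+11u}{5-u}-2y\ge0.$$
The left side exceeds $0.28$ at $u=0.9$. Its derivative is $60/((5+11u)(5-u))-5/6$, which is at least $-1/10$ throughout and is positive for $u\ge3.7$. □

## 6 | CONCLUDING REMARK

For the random matrices (3), we found the optimal convergence factors of sweep methods with a fixed ordering and bounded growth. MINRES with E-SSOR right preconditioning needs asymptotically at most $6/5$ times the optimal number of sweeps for consistent systems. When the nullity is a large enough fraction of the order, its weighted norms are essential to its speed: no method in the class computes the Euclidean solutions as fast.

The results are asymptotic and count only sweeps. The optimal methods use recurrences whose length grows with the number of sweeps, and we have not tested them in finite precision. We make no claim for finite element matrices or for orderings that change during the iteration.

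## REFERENCES

1. Sugihara K, Hayami K, Zheng N. Right preconditioned MINRES for singular systems. Numer Linear Algebra Appl. 2020;e2277.
2. Paige CC, Saunders MA. Solution of sparse indefinite systems of linear equations. SIAM J Numer Anal. 1975;12:617–629.
3. Eisenstat SC. Efficient implementation of a class of preconditioned conjugate gradient methods. SIAM J Sci Stat Comput. 1981;2:1–4.
4. Choi S-CT, Paige CC, Saunders MA. MINRES-QLP: a Krylov subspace method for indefinite or singular symmetric systems. SIAM J Sci Comput. 2011;33:1810–1836.
5. Jiao X, Chen Q. Approximate generalized inverses with iterative refinement for ε-accurate preconditioning of singular systems. arXiv:2009.01673.
6. Liu Y, Milzarek A, Roosta F. Obtaining pseudo-inverse solutions with MINRES. arXiv:2309.17096.
7. Dereziński M, Epperly EN, Meyer RA. The matrix-vector complexity of Ax = b. arXiv:2602.04842.
8. Shamir O. A simple complexity lower bound for solving Ax = b. arXiv:2609.10874.
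9. Oswald P, Zhou W. Random reordering in SOR-type methods. Numer Math. 2017;135:1207–1220.
10. Sun R, Ye Y. Worst-case complexity of cyclic coordinate descent: O(n²) gap with randomized version. arXiv:1604.07130.
11. Xiao P, Xiao Z, Sun R. Understanding limitation of two symmetrized orders by worst-case complexity. arXiv:1910.04366.
12. De Sa C, Ahle TD, Bulatov Y, Ré C. Stochastic optimization under power-law spectra: tight bounds and shuffling analysis. arXiv:2609.36271.
13. Weiss Y, Freeman WT. Correctness of belief propagation in Gaussian graphical models of arbitrary topology. Neural Comput. 2001;13:2173–2200.
14. Goldberger J, Kfir H. Serial schedules for belief-propagation: analysis of convergence time. IEEE Trans Inf Theory. 2008;54:1316–1319.
15. Bordenave C, Collins B. Eigenvalues of random lifts and polynomials of random permutation matrices. Ann Math. 2019;190:811–875. Numbering as in arXiv:1801.00876.
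16. Haagerup U. An example of a non nuclear C*-algebra, which has the metric approximation property. Invent Math. 1979;50:279–293.
17. Demko S, Moss WF, Smith PW. Decay rates for inverses of band matrices. Math Comput. 1984;43:491–499.
18. Greenbaum A. Iterative methods for solving linear systems. Philadelphia, PA: SIAM; 1997.
19. Voiculescu D. Multiplication of certain non-commuting random variables. J Operator Theory. 1987;18:223–235.
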